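# Exact complexity exponents of the interior proximal and bundle algorithms with variable metric for symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Alvarez and López proposed an interior proximal algorithm with variable metric, and a bundle version of it, for nonsmooth convex symmetric cone programming. We determine the worst-case complexity of both on every symmetric cone of rank $r\ge3$. We assume a Lipschitz objective, a well-conditioned constraint map and starting point, and a solution within a given distance of the start. The regularization parameter is of the order of their feasibility threshold plus a positive constant, and exceeds the threshold by a fixed factor. To reach accuracy $\varepsilon$, the exact proximal algorithm then needs $\Theta(\varepsilon^{-(1+\sqrt{r-1})/2})$ iterations, and the bundle algorithm needs $\Theta(\varepsilon^{-(1+\sqrt r)/2})$ serious steps. The constants depend on $r$, the data bounds and the parameters of the method, but not on the size of the level sets. The lower bounds hold for every choice of parameters above the threshold. Both exponents come from a sharp estimate of how far the iterates can move away from a solution.

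**KEYWORDS** Euclidean Jordan algebra; symmetric cone programming; variable metric; bundle methods; lower complexity bounds

## 1. Introduction

Given a Euclidean Jordan algebra $\mathbb V$ of rank $r$ with cone of squares $\mathcal K$, we study the problem

$$\text{(SCP)}\qquad f_*=\min f(x)\quad\text{s.t.}\quad w(x)=\mathbb Ax+b\in\mathcal K,$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\mathbb A:\mathbb R^n\to\mathbb V$ is linear and injective, and $b\in\mathbb V$.

Extending the second-order cone method of [2], Alvarez and López [1] introduced the *interior proximal algorithm with variable metric* (IPAVM) and its bundle version (IPBAVM). Both take unconstrained proximal steps in the metric of Dikin's affine scaling method [3]. The iterates stay strictly feasible if the regularization parameter $\gamma_k$ exceeds

$$\bar\gamma_k=\|\mathbb A^{-1}\|\,\lambda_{\max}(w(x^k))\,\|g^k\|,\qquad g^k\in\partial f(x^k).\tag{1}$$

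The analysis in [1] concerns cluster points, assumes a bounded solution set, and gives no rate.

Earlier work suggests a complexity close to $1/\varepsilon$. For the Euclidean proximal algorithm, Güler [4] proved an $O(1/\varepsilon)$ bound that involves the problem only through the distance to a solution. Rates for Euclidean bundle methods are given in [5,6]. For Bregman methods with logarithmic barriers, Lu et al. [7] and De Marchi et al. [8] obtained the rate $O(\log k/k)$. The latter authors need no bound on the level sets, and they show that the logarithm is necessary. Affine scaling with fixed step fractions can fail in semidefinite programming [9], while an Armijo-type rule makes its accumulation points optimal [10].

We show that the complexity of IPAVM and IPBAVM is different: the rank appears in the exponent. For $r\ge3$, put

$$\rho_P=\frac{1+\sqrt{r-1}}2,\qquad \rho_B=\frac{1+\sqrt r}2 .$$

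Under the data bounds (B1)–(B3) and the parameter rule (3) of Section 3, exact IPAVM needs $\Theta(\varepsilon^{-\rho_P})$ iterations in the worst case, and IPBAVM needs $\Theta(\varepsilon^{-\rho_B})$ serious steps (Theorems 4.1 and 5.2). For IPBAVM, the worst case includes the choice of subgradient oracle. The lower bounds hold for all $\gamma_k>\bar\gamma_k$ and have explicit constants. For example, in rank 100 there is a problem on which IPBAVM needs more than $10^{10}$ serious steps to divide the initial gap by 100. The exponents are unchanged if the class is restricted to polyhedral objectives with a unique minimizer.

The cause is that the iterates can move far from a nearby solution, which inflates (1). For bounded step sizes $1/\gamma_k$, and steps uniformly inside the Dikin ellipsoid, we prove that $\lambda_{\max}(w(x^k))=O(T_k^{(\sqrt r-1)/2})$, where $T_k=1+\sum_{j<k}1/\gamma_j$. This exponent is attained (Corollaries 3.6 and 5.3). We know of no earlier bound of this kind.

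The closest earlier argument is the time-weighted energy estimate for the mirror flow in [8, Section 4.2], where it controls the value of the barrier. We use the same weighting to control the whole vector of logarithms of eigenvalues. An averaging argument then preserves the sharp constant for bundle steps, which achieve only a fraction of the predicted decrease.

Section 2 collects the algebraic facts we need. Section 3 describes the algorithms and bounds the growth of their iterates. Sections 4 and 5 prove the upper and lower complexity bounds, and Section 6 concludes.

### Notation

We write $d\in\partial_\alpha f(x)$ if $f(x')\ge f(x)+\langle d,x'-x\rangle-\alpha$ for all $x'$. The vector of ones is $\mathbf 1$, and $\|\mathbb A^{-1}\|=\max_{x\ne0}\|x\|/\|\mathbb Ax\|$. We use Gronwall's inequality in the following form: if $B,\nu_k\ge0$ and $y_l\le B+\sum_{k<l}\nu_ky_k$ for all $l\le N$, then $y_N\le B\exp(\sum_{k<N}\nu_k)$.

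## 2. Preliminaries on Euclidean Jordan algebras

We denote the unit of $\mathbb V$ by $e$ and use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Every $x\in\mathbb V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)e_i$, where $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ and $\{e_i\}$ is a Jordan frame. Jordan frames are orthonormal, so $\|x\|^2=\sum_i\lambda_i(x)^2$. The quadratic representation of $w$ is $\mathcal Q_wx=2w\circ(w\circ x)-w^2\circ x$.

Parts (a) and (b) of the next statement can be found in [11], and part (c) in [12].

**Proposition 2.1:** *Let $w\in\operatorname{int}\mathcal K$.*

(a) *$\mathcal Q_w$ is self-adjoint and positive definite, with extreme eigenvalues $\lambda_{\min}(w)^2$ and $\lambda_{\max}(w)^2$. The maps $\mathcal Q_w^{\pm1/2}$ preserve $\mathcal K$ and $\operatorname{int}\mathcal K$, and $\mathcal Q_w^{\pm1/2}e=w^{\pm1}$.*

(b) *If $y\in\operatorname{int}\mathcal K$ and $w'=\mathcal Q_w^{1/2}y$, then $(w')^{-1}=\mathcal Q_w^{-1/2}y^{-1}$, $\det w'=\det w\det y$, and $\mathcal Q_{w'}=\mathcal Q_w^{1/2}\mathcal Q_y\mathcal Q_w^{1/2}$.*

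(c) *$\langle x,y\rangle\le\sum_i\lambda_i(x)\lambda_i(y)$ for all $x,y\in\mathbb V$. In particular, $\lambda_{\min}(x)\operatorname{tr}y\le\langle x,y\rangle\le\lambda_{\max}(x)\operatorname{tr}y$ when $y\in\mathcal K$.*

## 3. Interior proximal algorithms with variable metric

Let $\mathcal F=\{x:w(x)\in\mathcal K\}$ and $\mathcal F^0=\{x:w(x)\in\operatorname{int}\mathcal K\}$. For $M\ge1$, let $\mathcal P(M)$ be the class of problems (SCP), each with a starting point $x^0$, that satisfy:

(B1) $f$ is $M$-Lipschitz, $\|\mathbb A\|\le M$ and $\|\mathbb A^{-1}\|\le M$.

(B2) The eigenvalues of $w(x^0)$ lie in $[1/M,M]$.

(B3) Some solution $x^*$ satisfies $\|x^*-x^0\|\le M$.

### 3.1. Algorithms IPAVM and IPBAVM

For $x^k\in\mathcal F^0$, set

$$w^k=w(x^k),\qquad H_k=\mathbb A^\top\mathcal Q_{w^k}^{-1}\mathbb A,\qquad \|v\|_k^2=\langle H_kv,v\rangle .$$

Let $\|\cdot\|_k^*$ be the dual norm. Proposition 2.1(a) gives $\|g^k\|_k^*\le\bar\gamma_k$. It also shows that (1) is the threshold of [1, (8)] with zero error tolerance. Both algorithms solve subproblems of the form

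$$\min_{y\in\mathbb R^n}\ \varphi(y)+\frac{\gamma_k}2\|y-x^k\|_k^2.\tag{2}$$

**Algorithm IPAVM (exact version).** Start with $g^0\in\partial f(x^0)$. Let $x^{k+1}$ solve (2) with $\varphi=f$, and put $g^{k+1}=\gamma_kH_k(x^k-x^{k+1})\in\partial f(x^{k+1})$.

**Algorithm IPBAVM.** Fix $m\in(0,1)$ and an oracle that returns a subgradient at each queried point. Let $g^k$ be its answer at $x^k$. The model $\varphi\le f$ is a maximum of cuts supplied by the oracle, and the first model used at $x^k$ includes the cut at $x^k$. Let $y$ solve (2).

- If $f(y)\le f(x^k)-m(f(x^k)-\varphi(y))$, set $x^{k+1}=y$ (*serious step*).
- Otherwise leave $x^k$ and $\gamma_k$ unchanged (*null step*).

In both cases the cuts with nonzero multipliers are kept and the cut at $y$ is added. Thus $k$ counts serious steps. At a nonoptimal $x^k$, only finitely many null steps occur [1, Theorem 4.3].

For IPAVM we put $m=1$. Our lower bounds require only $\gamma_k>\bar\gamma_k$. An upper bound must also prevent $\gamma_k$ from being arbitrarily large, and we use the rule

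$$\kappa_1(\bar\gamma_k+\beta)\le\gamma_k\le\kappa_2(\bar\gamma_k+\beta),\qquad \beta>0,\quad1<\kappa_1\le\kappa_2.\tag{3}$$

A margin $\beta$ also appears in [1, Proposition 3.2].

### 3.2. Descent sequences and strictly feasible iterates

Write

$$a_k=f(x^k)-f_*,\qquad\Delta_k=a_k-a_{k+1},\qquad\sigma_k=\|x^{k+1}-x^k\|_k .$$

We call $\{x^k\}\subset\mathcal F^0$ an *$m$-descent sequence* with steps $t_k>0$ if there are $d^k$ and $\alpha_k\ge0$ such that

$$x^{k+1}=x^k-t_kH_k^{-1}d^k,\qquad d^k\in\partial_{\alpha_k}f(x^k),\qquad t_k\alpha_k+\sigma_k^2\le t_k\Delta_k/m.\tag{4}$$

The feasibility assertion in the next lemma is essentially [1, Propositions 3.1 and 4.1].

**Lemma 3.1:** *Let $x^k\in\mathcal F^0$. Both algorithms satisfy (4) with $t_k=1/\gamma_k$. Every solution $y$ of (2) that they compute satisfies $\|y-x^k\|_k\le\|g^k\|_k^*/\gamma_k$. In particular, $y\in\mathcal F^0$ if $\gamma_k>\|g^k\|_k^*$.*

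**Proof:** We have $d=\gamma_kH_k(x^k-y)\in\partial\varphi(y)$ and $\varphi\le f$. Hence $d\in\partial_\alpha f(x^k)$ with

$$\alpha=f(x^k)-\varphi(y)-\gamma_k\|y-x^k\|_k^2\ge0 .$$

If $y=x^{k+1}$, then $f(x^k)-\varphi(y)\le\Delta_k/m$, which gives (4).

For the first model used at $x^k$, the value of (2) is at least $f(x^k)-(\|g^k\|_k^*)^2/(2\gamma_k)$. A null step does not decrease this value, since it deletes only cuts with zero multipliers. Combining this bound with $\alpha\ge0$ gives $\gamma_k\|y-x^k\|_k\le\|g^k\|_k^*$.

Finally, $w(y)=\mathcal Q_{w^k}^{1/2}(e+z)$ with $\|z\|=\|y-x^k\|_k$, and $e+z\in\operatorname{int}\mathcal K$ when $\|z\|<1$. □

### 3.3. Growth of the iterates

In this subsection the problem belongs to $\mathcal P(M)$, and $\{x^k\}$ is an $m$-descent sequence with

$$t_k\le1/\beta,\qquad\sigma_k\le\bar\sigma<1.\tag{5}$$

By Lemma 3.1, rule (3) implies (5) with $\bar\sigma=1/\kappa_1$.

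The letter $C$ denotes positive constants that may change from line to line. They depend only on $r,M,m,\beta,\bar\sigma$, and on $\kappa_2$ and $c$ where these occur. Put

$$T_k=1+\sum_{j<k}t_j,\qquad\xi^k=(\log\lambda_1(w^k),\dots,\log\lambda_r(w^k)).$$

Then $\sum_k\Delta_k\le a_0\le M^2$, $\|\xi^0\|\le C$, $T_{k+1}\le CT_k$, and $t_k\alpha_k+\sigma_k^2\le C\Delta_k$. For $x\in\mathcal F$ define

$$\pi_k(x)=\langle w(x),(w^k)^{-1}\rangle\ge0,\qquad E_k(x)=\pi_k(x)+\log\det w^k .$$

We begin with a perturbed form of the standard three-point inequality for Bregman methods [13].

**Lemma 3.2:** *For every $x\in\mathcal F$,*

$$E_{k+1}(x)-E_k(x)\le t_k(f(x)-f(x^k))+C\Delta_k(1+\pi_k(x)).$$

**Proof:** Let $z=\mathcal Q_{w^k}^{-1/2}(w^{k+1}-w^k)$ and $y=\mathcal Q_{w^k}^{-1/2}w(x)\in\mathcal K$. Then $\|z\|=\sigma_k$ and $\operatorname{tr}y=\pi_k(x)$. The eigenvalues of $(e+z)^{-1}-e+z$ are at most $\sigma_k^2/(1-\bar\sigma)$. By Proposition 2.1,

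$$\pi_{k+1}(x)=\langle y,(e+z)^{-1}\rangle\le\pi_k(x)-\langle y,z\rangle+C\sigma_k^2\pi_k(x),$$

$$\log\det w^{k+1}-\log\det w^k=\log\det(e+z)\le\langle e,z\rangle .$$

Add these inequalities and use $\langle e-y,z\rangle=t_k\langle d^k,x-x^k\rangle\le t_k(f(x)-f(x^k)+\alpha_k)$. □

For $i\le j$, let $D_{ij}=E_j(x^i)-E_i(x^i)$, the log-determinant divergence between $w^i$ and $w^j$. Also let

$$B_{ij}=\sum_{k=i}^{j-1}t_k(a_i-a_k)=\sum_{l=i}^{j-1}\Delta_l(T_j-T_{l+1}).$$

**Lemma 3.3:** *We have $D_{ij}\ge0$, and:*

(i) $\pi_j(x^i)\le2D_{ij}+2r$;

(ii) $\|\xi^j-\xi^i\|\le\sqrt{2D_{ij}}+D_{ij}$;

(iii) $D_{ij}\le B_{ij}+C(a_i-a_j)(1+B_{ij})$.

**Proof:** (i) Let $\mu_l$ be the eigenvalues of $\mathcal Q_{w^j}^{-1/2}w^i$. Then $\pi_j(x^i)=\sum_l\mu_l$ and $D_{ij}=\sum_l(\mu_l-1-\log\mu_l)\ge0$. Now use $\log\mu\le\mu/2$.

(ii) Apply Proposition 2.1(c) to $w^i$ and $-(w^j)^{-1}$. This gives $\pi_j(x^i)\ge\sum_l\lambda_l(w^i)/\lambda_l(w^j)$. Therefore

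$$D_{ij}\ge\sum_l\phi(\xi^i_l-\xi^j_l),\qquad\phi(s)=\exp(s)-1-s .$$

By the triangle inequality in $\mathbb R^r$, it suffices to show that $|s|\le\sqrt{2\phi(s)}+\phi(s)$. For $s\ge0$ this follows from $\phi(s)\ge s^2/2$. For $s<0$ we have $|s|-\phi(s)=1-\exp(s)$. The function $2\phi(s)-(1-\exp s)^2$ vanishes at $0$ and has derivative $-2(1-\exp s)^2$, so it is nonnegative for $s<0$.

(iii) Sum Lemma 3.2 with $x=x^i$ and use (i). For $i\le l\le j$ this gives

$$D_{il}\le B_{ij}+C(a_i-a_j)+C\sum_{k=i}^{l-1}\Delta_kD_{ik}.$$

Apply Gronwall's inequality. Since $a_i-a_j\le M^2$, the exponential factor is at most $1+C(a_i-a_j)$. □

**Lemma 3.4:** *For every $N$:*

(i) $T_Na_N\le C(1+\log T_N)$;

(ii) $\sum_{k<N}\Delta_k\sqrt{T_{k+1}}\le C$;

(iii) $\sum_{k<N}T_{k+1}\Delta_k+\langle\mathbf 1,\xi^N\rangle+T_Na_N\le C$.

**Proof:** Since $B_{0k}\le a_0T_k$, Lemma 3.3 gives $\pi_k(x^0)\le CT_k$. By (B2) and Proposition 2.1(c), $\lambda_{\min}(w^k)\ge1/(CT_k)$. Hence $-\langle\mathbf 1,\xi^k\rangle\le C+r\log T_k$.

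Summing Lemma 3.2 with $x=x^*$, and using $E_0(x^*)\le C$, we get

$$\pi_N(x^*)+\sum_{k<N}t_ka_k\le C-\langle\mathbf 1,\xi^N\rangle+C\sum_{k<N}\Delta_k\pi_k(x^*).\tag{6}$$

By Gronwall's inequality, the left side is at most $C(1+\log T_N)$. This proves (i), because $a_k$ is nonincreasing.

In particular, $a_k\le CT_{k+1}^{-3/4}$. Summation by parts now bounds the sum in (ii) by

$$a_0+\sum_{k<N}a_k\big(\sqrt{T_{k+1}}-\sqrt{T_k}\big)\le a_0+C\int_1^\infty s^{-3/2}\,ds .$$

Since $\pi_k(x^*)\le C\sqrt{T_{k+1}}$, part (ii) bounds the last sum in (6) by a constant. Part (iii) follows from the identity $\sum_{k<N}T_{k+1}\Delta_k+T_Na_N=a_0+\sum_{k<N}t_ka_k$. □

The next estimate determines the exponents. Its leading coefficient does not depend on $m$.

**Theorem 3.5:** *For every $c\ge0$ and every $N$,*

$$c\|\xi^N\|+\langle\mathbf 1,\xi^N\rangle+T_Na_N\le\frac{c^2}4\log T_N+C.\tag{7}$$

*If $m=1$, the inequality remains true after adding to its left side the quantity*

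$$R_N=\sum_{k<N}h_k\Big(\tau_k-\frac c2\Big)^2,\qquad\text{where } h_k=\frac{t_k}{T_{k+1}},\quad\tau_k=\frac{\sigma_k}{h_k}.$$

**Proof:** We compare the iterates at the two ends of a sliding window. Fix $N$, and put $S=\sqrt{T_N}$ and $s_l=\sqrt{T_{l+1}}$. Let $k(s)$ be the number of indices $0\le l<N$ with $s_l\le s$. Then $k(s)=0$ on $[0,1]$, $k(s)=N$ for $s\ge S$, and $T_{k(s)}\le s^2$ for $s\ge1$.

For $s\in[0,S]$, let $i=k(s)$, $j=k(s+1)$ and $D(s)=D_{ij}$. We have $i\le l<j$ exactly when $s<s_l\le s+1$. For these $l$,

$$T_j-T_{l+1}\le(s+1)^2-s_l^2\le2s_l(s+1-s_l)+1\le 2s_l+1 .$$

Lemma 3.4(ii) therefore gives $B_{ij}\le C$. By Lemma 3.3(iii),

$$D(s)\le\sum_{l<N:\ s<s_l\le s+1}\Delta_l\big(2s_l(s+1-s_l)+C\big).$$

The $l$th term is present for $s\in[s_l-1,s_l)$, and its integral over that interval is $\Delta_l(s_l+C)$. Using Lemma 3.4(ii) again,

$$\int_0^SD(s)\,ds\le C,\qquad\int_0^S(s+1)D(s)\,ds\le\sum_{l<N}T_{l+1}\Delta_l+C.\tag{8}$$

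Next, $\xi^N-\xi^0=\int_0^S(\xi^{k(s+1)}-\xi^{k(s)})\,ds$. Apply Lemma 3.3(ii) to the integrand, together with

$$c\sqrt{2D(s)}\le(s+1)D(s)+\frac{c^2}{2(s+1)} .$$

By (8), we obtain

$$c\|\xi^N\|\le\sum_{l<N}T_{l+1}\Delta_l+\frac{c^2}4\log T_N+C.\tag{9}$$

Lemma 3.4(iii) now gives (7).

Suppose that $m=1$. With $z$ as in the proof of Lemma 3.2,

$$D_{k,k+1}=\operatorname{tr}\big((e+z)^{-1}\big)-r+\log\det(e+z)\le\tfrac12\sigma_k^2+C\sigma_k^3 .$$

Hence, by Lemma 3.3(ii),

$$\|\xi^{k+1}-\xi^k\|\le\sigma_k+C\sigma_k^2.\tag{10}$$

By (4), $h_k\tau_k^2\le T_{k+1}\Delta_k$, and so

$$c\sigma_k+h_k\Big(\tau_k-\frac c2\Big)^2=h_k\tau_k^2+\frac{c^2}4h_k\le T_{k+1}\Delta_k+\frac{c^2}4h_k .$$

Sum over $k<N$, using (10), $\sum_k\sigma_k^2\le C$ and $\sum_{k<N}h_k\le\log T_N$. This gives (9) with $R_N$ added to its left side, and we conclude as before. □

For any $\mu\in\mathbb R^r$, the choice $c=\|\mu-\mathbf 1\|$ gives

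$$\langle\mu,\xi^N\rangle\le c\|\xi^N\|+\langle\mathbf 1,\xi^N\rangle.\tag{11}$$

**Corollary 3.6:** *For every $m$-descent sequence satisfying (5) on a problem in $\mathcal P(M)$,*

$$\lambda_{\max}(w^N)\le C\,T_N^{(\sqrt r-1)/2}\exp(-T_Na_N/\sqrt r).$$

**Proof:** Use (7) and (11) with $\mu=(\sqrt r,0,\dots,0)$, for which $c^2=2r-2\sqrt r$. □

## 4. Upper complexity bounds

**Theorem 4.1:** *Let $r\ge3$, let the problem belong to $\mathcal P(M)$, and let $\gamma_k$ satisfy (3). Then*

$$f(x^N)-f_*\le C(N+1)^{-1/\rho},$$

*where $\rho=\rho_P$ for exact IPAVM and $\rho=\rho_B$ for IPBAVM. The constant depends only on $r,M,m,\beta,\kappa_1,\kappa_2$.*

**Proof:** We may assume that $\varepsilon:=a_N>0$. Since $\varepsilon\le M^2$, it suffices to prove $N\le C\varepsilon^{-\rho}$. We have $a_k\ge\varepsilon$ for $k\le N$. Since $\rho>1$, Lemma 3.4(i) gives

$$T_N\le C\varepsilon^{-\rho}.\tag{12}$$

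Put $\vartheta=1/(2\rho-1)\in(0,1)$ and $G(T)=T^{\rho-1}\exp(-\vartheta\varepsilon T)$. Then

$$\int_0^\infty G(T)\,dT\le C\varepsilon^{-\rho},\qquad\sup_{T>0}TG(T)\le C\varepsilon^{-\rho}.\tag{13}$$

Because $t_k\le1/\beta$, the function $G$ varies by at most a factor $C$ on each interval $[T_k,T_{k+1}]$.

*IPBAVM.* Here $\vartheta=1/\sqrt r$. Corollary 3.6 and $\|g^k\|\le M$ give $\bar\gamma_k\le CG(T_k)$ for $k\le N$. By (3), (12) and (13),

$$N=\sum_{k<N}t_k\gamma_k\le CT_N+C\sum_{k<N}t_kG(T_k)\le C\varepsilon^{-\rho}.$$

*IPAVM.* Here $\vartheta=1/\sqrt{r-1}$. We use the fact that $g^{k+1}$ is determined by the step. Take $\mu=(\sqrt{r-1},0,\dots,0,-1)$ in (11), for which $c^2/4=(\rho-1)/\vartheta+1$. Theorem 3.5 with $m=1$ gives, for $k\le N$,

$$\lambda_{\max}(w^k)\big(T_k\lambda_{\min}(w^k)\big)^{-\vartheta}\le CG(T_k)\exp(-\vartheta R_k).\tag{14}$$

By the formula for $g^{k+1}$, Proposition 2.1(a) and (10),

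$$\|g^{k+1}\|\le\frac{M\sigma_k}{t_k\lambda_{\min}(w^k)}\le\frac{C\tau_k}{T_{k+1}\lambda_{\min}(w^{k+1})}.$$

Also $\|g^{k+1}\|\le M^{1-\vartheta}\|g^{k+1}\|^\vartheta$. With (14), this yields

$$\bar\gamma_{k+1}\le C\tau_k^\vartheta\, G(T_{k+1})\exp(-\vartheta R_{k+1})\qquad(k<N).$$

Since $\tau_k^\vartheta\le C(1+(\tau_k-c/2)^2)$, we get

$$t_k\bar\gamma_{k+1}\le Ct_kG(T_{k+1})+CT_{k+1}G(T_{k+1})\,(R_{k+1}-R_k)\exp(-\vartheta R_{k+1}).$$

Comparison with an integral gives $\sum_k(R_{k+1}-R_k)\exp(-\vartheta R_{k+1})\le1/\vartheta$. Thus (13) implies $\sum_{k<N}t_k\bar\gamma_{k+1}\le C\varepsilon^{-\rho}$. Using $s\ge1+\log s$, (3) and (12), we conclude that

$$N+\log\frac{\gamma_N}{\gamma_0}\le\sum_{k<N}\frac{\gamma_{k+1}}{\gamma_k}\le\kappa_2\sum_{k<N}t_k(\bar\gamma_{k+1}+\beta)\le C\varepsilon^{-\rho}.$$

Since $\gamma_N\ge\beta$ and $\gamma_0\le C$, the result follows. □

For IPAVM, a smaller threshold removes the rank from the exponent.

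**Proposition 4.2:** *Replace $\bar\gamma_k$ by $\|g^k\|_k^*$ in (3). On $\mathcal P(M)$, exact IPAVM then remains strictly feasible, and $f(x^N)-f_*\le C\log(N+2)/(N+1)$.*

**Proof:** Lemma 3.1 gives strict feasibility and (5). Proposition 2.1 gives $\mathcal Q_{w^{k+1}}\preceq4\mathcal Q_{w^k}$. Hence $\|g^{k+1}\|_{k+1}^*\le2\|g^{k+1}\|_k^*=2\gamma_k\sigma_k$. By (4), $2\sigma_k\le t_k+\Delta_k$, so $\gamma_{k+1}/\gamma_k\le C(t_k+\Delta_k)$.

Summing as in the previous proof gives $N+1\le CT_N$. Also $T_N\le C(N+1)$, and Lemma 3.4(i) applies. □

## 5. Worst-case problems

### 5.1. Problems on the nonnegative orthant

Fix an integer $\nu\ge1$ and $m\in(0,1]$. Put

$$q=1+\frac1{\sqrt{\nu+1}},\qquad\theta=1-\frac1q,\qquad p=\frac{\sqrt{\nu+1}-1}2,\qquad\eta=\frac{m^2}{100(\nu+2)} .$$

Then $1<q<2$ and $0<\theta<1/2$. Direct substitution gives

$$\nu\theta(1-\theta)=p(1+\nu\theta^2).\tag{15}$$

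On $\mathbb R^2$ define

$$\psi(u,s)=\max_{0\le\tau\le1}\{q\tau^{q-1}s-(q-1)\tau^qu\}.$$

This function is nonnegative, sublinear, $\sqrt5$-Lipschitz, nonincreasing in $u$ and nondecreasing in $s$. For $u,s>0$ we have $0<\psi(u,s)\le s^qu^{1-q}$, with equality on the right if $s\le u$. If $s>u>0$, then $\psi(u,s)=qs-(q-1)u>u$.

For $x=(u,v)\in\mathbb R\times\mathbb R^\nu$ and $\chi\ge0$, let

$$F(u,v)=\eta\,\psi\big(u,\max_iv_i\big)+\chi|v_1-v_2|.\tag{16}$$

The last term is omitted if $\nu=1$. We minimize $F$ over $\mathbb R^{\nu+1}_+$ with $w(x)=x$, so that $H_k=\operatorname{Diag}(x^k)^{-2}$. The origin is a solution, $F>0$ in the interior, and $F(\mathbf 1)=\eta$.

The expression $s^qu^{1-q}$ is invariant under $(u,s)\mapsto(\lambda u,\lambda^\theta s)$. As usual for gradient flows, such a symmetry gives a conserved quantity, here $u\prod_iv_i^\theta$. Thus $u$ must grow as $v$ decreases. The next proof shows that every descent sequence keeps this quantity bounded below.

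**Proposition 5.1:** *Let $x^k=(u_k,v^k)$ be an $m$-descent sequence for $F$ with $x^0=\mathbf 1$.*

(i) *If $t_k\le1$ for all $k$, then $u_k\ge\frac13\big(1+\frac{m\eta}{\nu+2}(T_k-1)\big)^p$.*

(ii) *If $t_k\le1/u_k$ for all $k$, then $F(x^k)\ge\frac45\eta\,(k+1)^{-1/(1+p)}$.*

**Proof:** We drop the index $k$ when considering a single step, and write $d=(d_0,d_1,\dots,d_\nu)$. By (4),

$$\langle d,x'-x\rangle\le F(x')-a+\alpha\qquad\text{for all }x'.\tag{17}$$

Taking $x'=(u+L,v)$ and letting $L\to\infty$ gives $d_0\le0$. Hence $u_k$ is nondecreasing and $u_k\ge1$. In particular, $t_k\le1$ in both parts. Since $a_k\le\eta$, we also have $\max_iv_i^k\le u_k$. So at every iterate the first term of (16) equals $\eta(\max_iv_i)^qu^{1-q}$.

Put $\zeta_k=t_k\alpha_k+\sigma_k^2$. Then

$$\zeta_k\le\frac{t_k\Delta_k}m\le\frac{\Delta_k}m,\qquad\sum_k\zeta_k\le\frac1{100(\nu+2)}.\tag{18}$$

The relative increments of the coordinates are $z_0=-tud_0$ and $z_i=-tv_id_i$ for $i\ge1$. They satisfy $\sum_{i=0}^\nu z_i^2=\sigma^2\le1/4$, so $z_i-z_i^2\le\log(1+z_i)\le z_i$.

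*Step 1: bounds on $d$.* Let $P=\sum_{i=1}^\nu v_id_i$. We have $F(u/2,v)\le2a$ and $F(u,2v)\le4a$. Hence (17) gives

$$0\le-ud_0\le2a+2\alpha,\qquad P\le3a+\alpha.\tag{19}$$

With $x'=0$, it gives $ta\le t\alpha+\sqrt{\nu+1}\,\sigma$. Since $t\alpha\le1$, the Cauchy–Schwarz inequality yields $t^2a^2\le(\nu+2)\zeta$. Therefore

$$t_ka_k^2\le(\nu+2)\Delta_k/m.\tag{20}$$

*Step 2: the coordinates of $v$ stay balanced.* Let $\bar v$ and $\hat v$ be the geometric and harmonic means of $v_1,\dots,v_\nu$. Put

$$\Lambda=\nu\log(\bar v/\hat v)\ge0,\qquad\bar a=\eta\,\bar v^{\,q}u^{1-q}.$$

Then $\Lambda_0=0$ and $F(u,\hat v\mathbf 1)\le\bar a\le a-\chi|v_1-v_2|$.

We have $\Lambda=\sum_i\log v_i+\nu\log(\nu^{-1}\sum_i1/v_i)$. Use concavity of the logarithm, the bounds $(1+z_i)^{-1}\le1-z_i+2z_i^2$ and $\hat v/v_i\le\nu$, and then (17) with $x'=(u,\hat v\mathbf 1)$:

$$\begin{aligned}\Lambda_{k+1}-\Lambda_k&\le\sum_{i=1}^\nu z_i+\sum_{i=1}^\nu\frac{\hat v}{v_i}(-z_i+2z_i^2)\\&\le t\sum_{i=1}^\nu d_i(\hat v-v_i)+2\nu\sigma^2\\&\le-t(a-\bar a)+2\nu\zeta .\end{aligned}$$

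Summing and using (18), we obtain

$$\sum_kt_k(a_k-\bar a_k)\le1/50.\tag{21}$$

*Step 3: the approximate invariant.* For $0<s\le1$, let $\delta=(1+s)^\theta-1$. Then $0\le\theta-\delta/s\le s/4$. At $x'=((1+s)u,(1+\delta)v)$, the scaling invariance gives $F(x')\le a+\delta(a-\bar a)$. By (17),

$$sud_0+\delta P\le\delta(a-\bar a)+\alpha .$$

Dividing by $s$ and using (19), we get

$$ud_0+\theta P\le(a-\bar a)+\frac\alpha s+\frac s4(3a+\alpha)\le(a-\bar a)+\frac{2\alpha}s+sa .$$

Choose $s=\sqrt{a/(\nu+2)}$. By (18) and (20),

$$t(ud_0+\theta P)\le t(a-\bar a)+\frac{3\sqrt{\nu+2}}m\,\frac{\Delta}{\sqrt a}.$$

Let $I_k=\log u_k+\nu\theta\log\bar v_k$. Then $I_0=0$ and $I_{k+1}-I_k\ge-t(ud_0+\theta P)-\sigma^2$. We have $\sum_k\Delta_k/\sqrt{a_k}\le2\sqrt\eta$. Together with (18) and (21), this gives

$$I_k\ge-\tfrac1{50}-\tfrac35-\tfrac1{300}>-1 .$$

Since $\log\bar v=(1-\theta)\log(\bar a/\eta)+\theta\log u$, identity (15) shows that

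$$I_k=(1+\nu\theta^2)\big(\log u_k-p\log(\eta/\bar a_k)\big).$$

Consequently,

$$u_k\ge\tfrac13(\eta/\bar a_k)^p\ge\tfrac13(\eta/a_k)^p.\tag{22}$$

By (20), $1/a_{k+1}-1/a_k\ge\Delta_k/a_k^2\ge mt_k/(\nu+2)$. Summing this and inserting it in (22) proves (i).

*Step 4: the rate of decrease.* By (19),

$$\log\frac{\bar a_k}{\bar a_{k+1}}\le(q-1)z_0+\frac q\nu(tP+\sigma^2)\le8t_ka_k+4\zeta_k=8t_k\bar a_k+\omega_k,$$

where $\omega_k=8t_k(a_k-\bar a_k)+4\zeta_k\ge0$. By (18) and (21), $\sum_k\omega_k<1/5$. Define

$$Y_k=\frac\eta{\bar a_k}\exp\Big(-\sum_{j<k}\omega_j\Big),\qquad Z_k=\max\{1,Y_k\}^{1+p}.$$

Then $\log Y_{k+1}-\log Y_k\le8t_k\bar a_k$, $Z_0=1$, and $Z_k\le(\eta/\bar a_k)^{1+p}$.

If $t_k\le1/u_k$, then (22) gives $t_k\bar a_k\le3\eta/Z_k$. Since $24(1+p)\eta\le1/2$, it follows that

$$Z_{k+1}\le Z_k\exp\Big(\frac1{2Z_k}\Big)\le Z_k+1 .$$

Thus $Y_k\le(k+1)^{1/(1+p)}$, and

$$a_k\ge\bar a_k\ge\eta\exp(-1/5)\,(k+1)^{-1/(1+p)}.$$

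As $\exp(-1/5)>4/5$, this proves (ii). □

### 5.2. Lower bounds on arbitrary symmetric cones

Fix a Jordan frame $\{e_i\}$ of $\mathbb V$, and take

$$n=r,\qquad\mathbb Ax=\sum_{i=1}^rx_ie_i,\qquad b=0,\qquad x^0=\mathbf 1.\tag{23}$$

Then $\mathbb A$ is an isometry, $w(x^0)=e$, $\mathcal F=\mathbb R^r_+$ and $H_k=\operatorname{Diag}(x^k)^{-2}$. Moreover, $\bar\gamma_k=\|x^k\|_\infty\|g^k\|$.

**Theorem 5.2:** *Let $\mathbb V$ have rank $r\ge3$. Consider exact IPAVM, with $\rho=\rho_P$ and $m=1$, or IPBAVM, with $\rho=\rho_B$ and any $m\in(0,1)$.*

(i) *There is a problem in $\mathcal P(\sqrt r)$, together with a subgradient oracle in the case of IPBAVM, such that every run with $\gamma_k>\bar\gamma_k$ satisfies*

$$f(x^N)-f_*\ge\frac{m^2}{125(r+1)}(N+1)^{-1/\rho}\qquad\text{for all }N.$$

(ii) *For every such run and every $N$, the part of the run up to $x^N$ is also a run on a problem in $\mathcal P(\sqrt r)$ that has a polyhedral objective and a unique solution. The observed values, the observed subgradients and the optimal value are the same for the two problems.*

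**Proof:** (i) We use the data (23).

For IPBAVM, take $f=F$ with $\nu=r-1$ and $\chi=1$. The oracle returns a subgradient of the first term of (16) plus $\pm(0,1,-1,0,\dots,0)$. The sign is that of $v_1-v_2$, and is positive at a tie. The first term is nondecreasing in each $v_i$, so one component of the answer is at least $1$. Hence $\gamma_k>\bar\gamma_k\ge u_k$. Lemma 3.1 and Proposition 5.1(ii), with $1+p=\rho_B$, give

$$f(x^N)\ge\tfrac45f(x^0)(N+1)^{-1/\rho_B},\qquad f(x^0)=\frac{m^2}{100(r+1)}.\tag{24}$$

For IPAVM, take $\nu=r-2$, $\chi=0$, $m=1$, and $f(u,v,x_r)=F(u,v)+x_r$. Every subgradient has last component $1$, so again $\gamma_k>u_k$. Problem (2) separates, so $(u_k,v^k)$ is a run of IPAVM for $F$ with the same parameters. Proposition 5.1(ii), with $1+p=\rho_P$, gives

$$f(x^N)\ge F(u_N,v^N)\ge\frac1{125r}(N+1)^{-1/\rho_P}.$$

In both cases the origin is a solution, $f_*=0$, and $\|x^0\|=\sqrt r$. The Lipschitz constant is at most $\sqrt2+\sqrt5\,\eta<\sqrt3$. So both problems belong to $\mathcal P(\sqrt r)$.

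(ii) List as $(y^j,\hat g^j)$ the finitely many points and subgradients used up to $x^N$, including those of null steps. By Lemma 3.1, $y^j\in\mathcal F^0$, so $f(y^j)>0$. Since $f$ is sublinear, $\langle\hat g^j,\cdot\rangle\le f$, with equality at $y^j$.

Choose $\delta\in(0,1)$ with $\delta\|y^j\|_\infty<f(y^j)$ for all $j$, and set

$$\tilde f(x)=\max\Big\{\delta\|x\|_\infty,\ \max_j\langle\hat g^j,x\rangle\Big\}.$$

Then $\tilde f(y^j)=f(y^j)$ and $\hat g^j\in\partial\tilde f(y^j)$, so every step of the run is also a valid step for $\tilde f$. This function is polyhedral and $\sqrt r$-Lipschitz. Its only minimizer is the origin, where it vanishes. □

Theorems 4.1 and 5.2 together establish the two complexity exponents. The growth exponent in Corollary 3.6 is also sharp.

**Corollary 5.3:** *For every $\mathbb V$ of rank $r\ge2$, there is a problem in $\mathcal P(\sqrt r)$ on which exact IPAVM with $\gamma_k\equiv1$ is strictly feasible, satisfies (5), and has $\lambda_{\max}(w^k)=\Theta(k^{(\sqrt r-1)/2})$.*

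**Proof:** Use (23) and $f=F$, with $\nu=r-1$, $\chi=0$ and $m=1$. Since $F\ge0$ on all of $\mathbb R^r$, induction and (4) give $\sigma_k^2\le\eta<1$. So the iterates are strictly feasible and (5) holds. Apply Proposition 5.1(i) and Corollary 3.6 with $T_k=k+1$. □

**Remark 1:** By (24), halving the initial gap can take $(8/5)^{\rho_B}-1$ serious steps, which is exponential in $\sqrt r$. For $r=100$, dividing the gap by 100 takes at least $80^{11/2}-1>10^{10}$ serious steps on that problem.

**Remark 2:** The computations in [1, (44)] divide the threshold by a bounded power of $2$. Such a relaxation does not improve the exponents. Suppose that the iterates are strictly feasible and that each $x^{k+1}$ solves (2) with $\gamma_k\ge\delta\bar\gamma_k$, for a fixed $\delta\in(0,1]$. Use $f=\delta F$ with $\chi=1/\delta$ for IPBAVM, and $f=\delta F+x_r$ with $\chi=0$ for IPAVM. Then $\|g^k\|\ge1$ still holds, and $(u_k,v^k)$ is a descent sequence for $F$ with steps $\delta/\gamma_k\le1/u_k$. So the bound of Theorem 5.2(i) holds with an extra factor $\delta$.

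**Remark 3:** For one fixed problem in $\mathcal P(M)$ with a bounded solution set, the feasible level sets are bounded. Under (3), $\gamma_k$ is then bounded, and Lemma 3.4(i) gives the rate $O(\log N/N)$, with a constant that depends on the initial level set. This is consistent with Theorem 5.2: the problems in part (i) have a ray of solutions, and those in part (ii) depend on $N$. The theorem shows that the dependence on the level set cannot be removed, even when the solution is unique.

## 6. Concluding remarks

On the class $\mathcal P(M)$ with $r\ge3$ and $M\ge\sqrt r$, and under rule (3), the worst-case complexity exponent is $(1+\sqrt{r-1})/2$ for exact IPAVM and $(1+\sqrt r)/2$ for the serious steps of IPBAVM. No choice of parameters above the threshold of [1] gives a smaller exponent. For IPAVM, measuring the subgradient in the local dual norm preserves strict feasibility and restores the rate $O(\log N/N)$.

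Our upper bounds do not count null steps and do not cover the inexact version of IPAVM. The lower bound for serious steps is also a lower bound on the number of oracle calls of IPBAVM, whose exact order we have not determined.
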